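\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A matrix local lemma to round semidefinite covering integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covering integer programs, without multiplicity constraints, whose columns are matrices $0 \preceq A_i \preceq I$ and whose constraint is $\sum_i x_i A_i \succeq aI$. For all $a, \Delta \geq 1$, we show that the worst integrality gap among programs with $\tr A_i^2 \leq \Delta$ is $1 + \Theta(\sqrt{\Gamma} + \Gamma)$, where $\Gamma = \ln(e + \Delta/a)/a$. A randomized polynomial-time rounding algorithm attains this bound in expectation. The logarithm of $\Delta/a$ takes the place of the logarithm of the column sum in the bound of Chen, Harris \& Srinivasan for linear constraints.

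Behind this is a discrepancy theorem: symmetric matrices with $\|\sum_i A_i^2\| \leq v$ and $\max_i \tr A_i^2 \leq q$ have a signed sum of norm $O(\sqrt{v \ln(e + q/v)})$, whatever their dimension, rank and number. This is optimal for all $v, q$. It improves exponentially the dependence on $q$ in the bound $O(\sqrt{v+q})$ of Akbas \& Sra (2026), and it sharpens the higher-rank Kadison--Singer bound of Kathuria (2026). We extend it to a local lemma for sums of random matrices. These two-sided results are not algorithmic. The proofs use, as black boxes, an estimate of Akbas \& Sra and the signing criterion of Guo, Fang \& Lu.
\end{abstract}

\section{Introduction}

A \emph{semidefinite covering integer program} (SCIP) is given by $d \times d$ matrices $0 \preceq A_1, \dots, A_n \preceq I$, a demand $a \geq 1$ and costs $c \in \R_{\geq 0}^n$. The task is to
$$
\text{minimize } c \bullet x \qquad \text{subject to} \qquad \sum_i x_i A_i \succeq aI, \quad x \in \Z_{\geq 0}^n.
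$$
A \emph{fractional solution} is a vector $\hat x \in \R_{\geq 0}^n$ which satisfies the matrix inequality. The \emph{integrality gap} is the ratio of the best integral cost to the best fractional cost. If the $A_i$ are diagonal, we get the ordinary covering integer programs (CIPs) without multiplicity constraints, and in particular set cover. Non-diagonal instances arise in quantum information \cite{AW, WX} and in experimental and network design \cite{LZ}.

Independent rounding gives the ratio $1 + O(\sqrt{\ln(2d)/a} + \ln(2d)/a)$, by the matrix Chernoff bound \cite{AW, WX, Tropp}. For CIPs, the number of constraints $d$ can be replaced by the size of a single column. Srinivasan \cite{Srin} did this with the number of non-zero entries. Chen, Harris \& Srinivasan \cite{CHS} did it with the largest column sum $\Delta_1$, using partial resampling \cite{HS}. Their ratio is
$$
1 + \gamma + O(\ln(1 + \sqrt{\gamma})), \qquad \gamma = \ln(1 + \Delta_1)/a.
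$$
They show that this is optimal to first order for large $\gamma$, while for small $\gamma$ their bounds leave a gap between $1 + \gamma/2$ and $1 + O(\sqrt{\gamma})$. See also Chekuri \& Quanrud \cite{CQ}.

For matrices, the number of non-zero entries becomes the rank and the column sum becomes the trace. There is no longer a finite list of constraints to resample, and dimension-free rounding is closely tied to matrix discrepancy. Rank one is covered by the solution of the Kadison--Singer problem \cite{MSS, KLS}. Lau \& Zhou \cite{LZ} round rank-one covering programs efficiently, with an additive loss proportional to $d \max_i c_i$.

Two recent results deal with higher rank. Kathuria \cite{Kat} showed that positive semidefinite matrices of rank at most $r$ and norm at most $\epsilon$, which sum to $I$, have a signed sum of norm $O(\sqrt{\epsilon \ln(2r)})$. His proof is algorithmic; see also \cite{Walk}. Akbas \& Sra \cite{AS2} showed that arbitrary symmetric matrices have a signed sum of norm $O(\sqrt{v + q})$, where
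\begin{equation}
\label{vq}
\Bigl\| \sum_i A_i^2 \Bigr\| \leq v, \qquad \max_i \tr A_i^2 \leq q.
\end{equation}
They combine their proof of the matrix Spencer conjecture \cite{AS1} with the work of Guo, Fang \& Lu \cite{GFL} on the Koml\'os conjecture.

\subsection{Our contributions}

We determine, up to a constant factor, the best discrepancy bound in terms of $v$ and $q$.

\begin{theorem}
\label{thm-sign}
If real symmetric matrices $A_1, \dots, A_n$ satisfy (\ref{vq}) with $v, q > 0$, then some $x \in \{-1,1\}^n$ has
$$
\Bigl\| \sum_i x_i A_i \Bigr\| \leq O \Bigl( \sqrt{v \ln(e + q/v)} \Bigr).
$$
For every $v, q > 0$, this bound is best possible up to the constant factor.
\end{theorem}

In the setting of \cite{Kat} we may take $v = \epsilon$ and $q = \epsilon^2 r$, and we get $O(\sqrt{\epsilon \ln(e + \epsilon r)})$. For $n$ contractions in dimension $d$ we get the matrix Spencer bound $O(\sqrt{n \ln(e + d/n)})$; we claim no priority for this special case (see \cite{AS1, BK}).

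The theorem extends to arbitrary marginals and to several constraints. The conclusion has the shape of the matrix Bernstein inequality, but the union bound over dimensions and constraints is replaced by a condition on each variable.

\begin{theorem}[Matrix local lemma]
\label{thm-lll}
Let $\omega_1, \dots, \omega_n$ be random variables with finite ranges. For each $k$ in a finite set and each $i$, let $X_{ki}$ be a real symmetric matrix determined by $\omega_i$, whose dimension depends only on $k$. Suppose that $v_k > 0$ and $L_k \geq 1$ satisfy, for all indices and all outcomes,
$$
\|X_{ki}\| \leq 1, \qquad \Bigl\| \sum_i \bE[X_{ki}^2] \Bigr\| \leq v_k, \qquad \sum_k e^{-L_k} \frac{\tr X_{ki}^2}{v_k} \leq 1.
$$
Then the $\omega_i$ have a joint distribution, with the given marginals, under which with probability one
$$
\forall k \qquad \Bigl\| \sum_i (X_{ki} - \bE[X_{ki}]) \Bigr\| \leq O \bigl( \sqrt{v_k L_k} + L_k \bigr).
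$$
\end{theorem}

For covering programs, let $\Delta \geq 1$ be an upper bound on $\max_i \tr A_i^2$. Since $\tr A_i^2 \leq \tr A_i$, any bound on the traces will do. The relevant parameter turns out to be
$$
\Gamma = \frac{\ln(e + \Delta/a)}{a}.
$$

\begin{theorem}
\label{thm-alg}
Given a SCIP and a fractional solution $\hat x$, a randomized polynomial-time algorithm finds a feasible $x \in \Z_{\geq 0}^n$ with
$$
\bE[c \bullet x] \leq \bigl( 1 + O(\sqrt{\Gamma} + \Gamma) \bigr) \, c \bullet \hat x.
$$
Conversely, for all $a, \Delta \geq 1$ there is a SCIP with unit costs, demand $a$ and $\tr A_i \leq \Delta$ whose integrality gap is $1 + \Omega(\sqrt{\Gamma} + \Gamma)$.
\end{theorem}

For example, a CIP with $\Delta_1 = a$ is approximated within $1 + O(1/\sqrt{a})$, where \cite{CHS} gives $1 + O(\sqrt{\ln(1+a)/a})$. On the other hand, our constants are large, so for CIPs with large $\Gamma$ the bound of \cite{CHS} is better by a constant factor. When $\Delta/a$ is bounded, our lower bound uses non-diagonal matrices.

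If we do not ask for an algorithm, the rounding can also be made unbiased and two-sided, and it can respect many objective functions at once.

\begin{theorem}
\label{thm-multi}
There is a value $\beta = 1 + O(\sqrt{\Gamma} + \Gamma)$ with the following property. Let $\hat x$ be a fractional solution of a SCIP, let $B = \sum_i \hat x_i A_i$, and let $c_1, \dots, c_m \in [0,1]^n$. Then there is a random vector $x$ with $x_i \in \{\lfloor \beta \hat x_i \rfloor, \lceil \beta \hat x_i \rceil\}$ and $\bE[x_i] = \beta \hat x_i$ which satisfies, with probability one,
$$
B \preceq \sum_i x_i A_i \preceq (2\beta - 1) B, \qquad
\forall \ell \quad |c_\ell \bullet x - \beta \, c_\ell \bullet \hat x| \leq O \Bigl( \sqrt{\beta (c_\ell \bullet \hat x) \ln(3m)} + \ln(3m) \Bigr).
$$
\end{theorem}

\subsection{Outline}

Section~\ref{sec-main} contains the main new argument. It bounds the rate at which a Gaussian process escapes from the set $\{x : \|\sum_i x_i A_i\| < t\}$.

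In Section~\ref{sec-lll}, we turn this estimate into signings and prove the local lemma.

In Section~\ref{sec-cip}, we apply these results to covering programs and describe the algorithm.

In Section~\ref{sec-lb}, we prove the lower bounds in Theorems~\ref{thm-sign} and \ref{thm-alg}.

The two results that we take from recent preprints are stated as Theorems~\ref{thm-AS} and \ref{thm-GFL}.

\subsection{Notation}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The standard Gaussian measure, in any dimension, is $\mu$. A set $K$ is \emph{symmetric} if $K = -K$. All implied constants are absolute.

\section{The main estimate}
\label{sec-main}

Throughout this section we fix weights $w_1, \dots, w_n > 0$. For a non-empty open set $\Omega \subseteq \R^n$, define the \emph{escape rate}
$$
\lambda(\Omega) = \inf \Bigl\{ \mathcal E(f) : f \in C_c^\infty(\Omega), \ \int f^2 \, d\mu = 1 \Bigr\}, \qquad \mathcal E(f) = \sum_i w_i \int (\partial_i f)^2 \, d\mu.
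$$
The infimum may equally be taken over $H_0^1(\Omega)$, the closure of $C_c^\infty(\Omega)$ in the Gaussian Sobolev space $H^1(\mu)$. For subsets of $\R^n \times \R^n$ we use the weights $w$ on both factors.

We also fix symmetric matrices with $\sum_i A_i^2 \preceq I$, and set
$$
S_x = \sum_i x_i A_i, \qquad K_t = \{x : \|S_x\| < t\}, \qquad \tau = \sum_i w_i \tr A_i^2.
$$
By Cauchy--Schwarz, $\|S_x\| \leq |x|$. Our goal is the following.

\begin{theorem}
\label{thm-rate}
There is an absolute constant $C_0$ such that $\lambda(K_{C_0 \sqrt{L}}) \leq e^{-L} \tau$ for all $L \geq 1$.
\end{theorem}

Here is the idea. As in Fernique's argument \cite{Fer}, write a Gaussian vector as $(x+y)/\sqrt{2}$, with $x$ and $y$ independent. Suppose that both $S_x$ and $S_y$ are kept below $s$ in norm. The triangle inequality gives only $\sqrt{2} s$ for the combination. However, the eigenvalues of $S_x$ beyond $s/10$ occupy a very thin subspace. If $S_y$ is kept bounded on this subspace, then the combination has norm below $0.9 s$. This resembles the freezing of dangerous rows in \cite{LM}. Since the subspace is thin, the estimate of Akbas \& Sra makes the freezing exponentially cheap. So the escape rate at one radius is controlled by the escape rate at a \emph{larger} radius, and we can iterate towards infinity.

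\subsection{Escape rates}

Let $X$ be the stationary Ornstein--Uhlenbeck process in $\R^n$ with independent coordinates and $\bE[X_i(u) X_i(u')] = e^{-w_i |u - u'|}$. When killed on leaving $\Omega$, it has the semigroup $e^{-T \mathcal H}$, where $\mathcal H$ is the operator of the form $\mathcal E$ on $H_0^1(\Omega)$ \cite[Section 4.4]{FOT}. Since $H^1(\mu)$ embeds compactly in $L^2(\mu)$, the spectrum of $\mathcal H$ is discrete. Its least eigenvalue is $\lambda(\Omega)$. As $\mathcal E(|f|) = \mathcal E(f)$, this eigenvalue has a non-negative eigenfunction, so the constant function $1$ has a non-zero projection on the eigenspace. The probability of staying in $\Omega$ until time $T$ is $\langle 1, e^{-T \mathcal H} 1 \rangle$, and therefore
\begin{equation}
\label{survival}
\lambda(\Omega) = -\lim_{T \to \infty} \frac{1}{T} \ln \Pr \bigl( X(u) \in \Omega \text{ for all } u \in [0,T] \bigr).
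\end{equation}

The next proposition applies a correlation inequality to rates of this kind, as is customary for small-ball problems \cite{Li}. Its last part follows Brascamp \& Lieb \cite{BL}.

\begin{proposition}
\label{prop-rate}
Let $K, K' \subseteq \R^n$ be non-empty, open, symmetric and convex.
\begin{enumerate}
\item $\lambda(K \cap K') \leq \lambda(K) + \lambda(K')$.
\item Let $\Omega \subseteq \R^n \times \R^n$ be non-empty and open, and suppose that every section $\{y : (x,y) \in \Omega\}$ is symmetric and convex. Then $\lambda(\Omega \cap (\R^n \times K)) \leq \lambda(\Omega) + \lambda(K)$.
\item There is an even log-concave $\psi \in H_0^1(K)$ with $\int \psi^2 \, d\mu = 1$ and $\mathcal E(\psi) = \lambda(K)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Royen's inequality \cite{Royen} states that any two symmetric convex sets are non-negatively correlated under a centered Gaussian measure. By finite-dimensional approximation, it applies to open symmetric convex subsets of $C([0,T]; \R^n)$. The paths which stay in $K$ form such a set, and likewise for $K'$. So part 1 follows from (\ref{survival}).

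For part 2, let $Y$ be an independent copy of $X$, and condition on $X$. The paths $Y$ for which $(X,Y)$ stays in $\Omega$ form an open symmetric convex set. Apply Royen's inequality to this set and to the set of paths which stay in $K$. Then average over $X$ and use (\ref{survival}).

For part 3, the process started at $x$ is a linear function of $x$ plus a centered Gaussian process that does not depend on $x$. Hence its probability $f_T(x)$ of staying in $K$ until time $T$ is even in $x$, and it is log-concave because Gaussian measures are. As $T \to \infty$, the functions $e^{T \lambda(K)} f_T$ converge in $L^2(\mu)$ to the projection of $1$ on the lowest eigenspace. A subsequence converges almost everywhere, so the limit is even and log-concave. Normalize it to get $\psi$.
\end{proof}

\subsection{A tail bound in the semidefinite order}

We next show that the large eigenvalues of $S_x$ occupy a thin subspace. A bound on the dimension of this subspace would not be enough: we need it to be nearly orthogonal, on average, to every fixed vector. For Gaussian $x$ this follows from the pairing estimates of Buchholz \cite{Buch}. For log-concave perturbations of $\mu$, bounds on the trace are in \cite{HT}.

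\begin{lemma}
\label{lem-tail}
If $x$ has an even log-concave density with respect to $\mu$, then $\bE[\exp(S_x^2/8)] \preceq 2I$.
\end{lemma}
\begin{proof}
By Caffarelli's theorem \cite{Caf}, we may write $x = T(g)$, where $g \sim \mu$ and $T$ is $1$-Lipschitz. Let $g' = \rho g + \sqrt{1 - \rho^2} g''$, where $g'' \sim \mu$, the number $\rho$ is uniform in $[0,1]$, and $g, g'', \rho$ are independent. The Gaussian covariance identity says that $\operatorname{Cov}(f_1(g), f_2(g)) = \bE \langle \nabla f_1(g'), \nabla f_2(g) \rangle$. As $\bE[x] = 0$, it gives, for every polynomial $f$,
$$
\bE[x_i f(x)] = \bE \sum_j \Theta_{ij} \partial_j f(x), \qquad \text{where } \Theta = DT(g') DT(g)^{\top} \text{ has } \|\Theta\| \leq 1.
$$
Let $F, F'$ be polynomial maps into $\R^d \otimes \R^k$, where $S_x$ and $A_i$ act on the first factor. Write $\nabla F = \sum_j \partial_j F \otimes e_j$ and $\|F\|_2^2 = \bE |F(x)|^2$. Since $\sum_i |A_i F|^2 \leq |F|^2$, we get
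\begin{equation}
\label{stein}
\bE \langle F', S_x F \rangle = \bE \sum_{i,j} \Theta_{ij} \bigl( \langle \partial_j F', A_i F \rangle + \langle A_i F', \partial_j F \rangle \bigr) \leq \|\nabla F'\|_2 \|F\|_2 + \|F'\|_2 \|\nabla F\|_2.
\end{equation}

We apply this to a class of maps which is closed under differentiation. A \emph{word of degree $0$} is a constant vector of length at most one. A \emph{word of degree $p$} is a map $B S_x F(x)$, where $F$ is a word of degree $p-1$ with values in some $\R^d \otimes \R^k$, and $B$ is a constant linear contraction into some Euclidean space. Let $m_p$ be the supremum of $\|F\|_2$ over words of degree $p$. It is finite, because $|F(x)| \leq |x|^p$.

The gradient of a word of degree $p$ is a sum of $p$ words of degree $p-1$. Indeed, differentiating one factor $S_x$ replaces it by the contraction $h \mapsto \sum_j A_j h \otimes e_j$, and tensors all the factors to its left with the identity on $\R^n$. So this gradient has norm at most $p \, m_{p-1}$.

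Now let $F$ have degree $p-1$, and put $F' = S_x F$ in (\ref{stein}). Setting $m_{-1} = 0$, we find
$$
\|F'\|_2^2 \leq p \, m_{p-1}^2 + (p-1) m_{p-2} \|F'\|_2,
$$
and so $m_p \leq \sqrt{p} \, m_{p-1} + (p-1) m_{p-2}$. By induction, $m_p \leq 2^p \sqrt{p!}$. For a unit vector $h$ the map $S_x^p h$ is a word, so $\bE[S_x^{2p}] \preceq 4^p p! \, I$. Summing the exponential series finishes the proof.
\end{proof}

\subsection{A barrier that is allowed to move}

We use the following estimate, which Akbas \& Sra derive from \cite[Proposition 3.8]{AS1}.

\begin{theorem}[{\cite[Lemma 2.4]{AS2}}]
\label{thm-AS}
There are absolute constants $\eta, C_R > 0$ with the following property. Let $W = \sum_i y_i B_i$, where the $B_i$ are symmetric and $\|\sum_i B_i^2\| \leq \eta$. Let $y$ have a density with respect to $\mu$ which is proportional to $\det(I - W^2)^{32} e^{28 \tr W^2}$ on $\{\|W\| < 1\}$ and is zero elsewhere. Then, for every symmetric $H$ and either sign,
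$$
\bE \tr \bigl[ ((I \pm W)^{-1} H)^2 \bigr] \leq C_R \|H\|_F^2.
$$
\end{theorem}

The theorem remains true without the factor $e^{28 \tr W^2}$. Indeed, $e^{-28 \tr W^2} d\mu$ is proportional to a centered Gaussian measure with covariance $\Sigma \preceq I$. Substituting $y = \Sigma^{1/2} y'$ gives new coefficients $B'_j$ with $\sum_j (B'_j)^2 = \sum_{i,k} \Sigma_{ik} B_i B_k \preceq \sum_i B_i^2$, and the theorem applies to them.

Let $R = \max(1, \eta^{-1/2})$, and define
$$
\tilde A_i = \begin{pmatrix} 0 & A_i \\ A_i & 0 \end{pmatrix}, \qquad \tilde S_y = \sum_i y_i \tilde A_i.
$$
For a $2d \times 2d$ matrix $N \succ 0$, let $h_N(y)$ be a positive multiple of $[\det(N - \tilde S_y) \det(N + \tilde S_y)]^{16}$ on the set $\{y : -N \prec \tilde S_y \prec N\}$, and zero elsewhere. Normalize it so that $\int h_N^2 \, d\mu = 1$. The product of determinants vanishes on the boundary of this set. So $h$ is $C^2$ as a function of $(N,y)$, and it is bounded together with its first two derivatives when $N$ ranges over a compact set of positive definite matrices.

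\begin{lemma}
\label{lem-barrier}
If $N \succeq RI$, then for every $i$ and every symmetric $H$,
\begin{align*}
\int (\partial_{y_i} h_N)^2 \, d\mu &\leq 16 C_R \|N^{-1/2} \tilde A_i N^{-1/2}\|_F^2, \\
\int \Bigl( \frac{d}{dz} h_{N + zH} \Big|_{z=0} \Bigr)^2 d\mu &\leq 16 C_R \|N^{-1/2} H N^{-1/2}\|_F^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $U(N,y) = -32 \ln \det(N - \tilde S_y) - 32 \ln \det(N + \tilde S_y)$, with $U = \infty$ unless $-N \prec \tilde S_y \prec N$. This function is jointly convex. Let $U_z(y) = U(N, y + z e_i)$ and $H = \tilde A_i$ for the first bound, and let $U_z(y) = U(N + zH, y)$ for the second. Dots denote derivatives at $z = 0$, and expectations refer to $h_N^2 \, d\mu$.

In both cases the left-hand side equals $\frac14 \Var(\dot U)$. In the first case this holds because $\dot U$ is odd in $y$; in the second, because of the normalization. By Pr\'ekopa's theorem, $\ln \int e^{-U_z} d\mu$ is concave in $z$. Its second derivative at zero is $\Var(\dot U) - \bE[\ddot U]$, so
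$$
\Var(\dot U) \leq \bE[\ddot U] = 32 \sum_{\pm} \bE \tr \bigl[ ((N \pm \tilde S_y)^{-1} H)^2 \bigr].
$$
The matrices $B_j = N^{-1/2} \tilde A_j N^{-1/2}$ satisfy $\|\sum_j B_j^2\| \leq R^{-2} \leq \eta$, and $h_N^2$ is proportional to $\det(I - W^2)^{32}$ on $\{\|W\| < 1\}$. By Theorem~\ref{thm-AS} and the remark after it, the last sum is at most $2 C_R \|N^{-1/2} H N^{-1/2}\|_F^2$.
\end{proof}

\subsection{The recursion}

\begin{proposition}
\label{prop-rec}
For $s \geq 40R$ we have $\lambda(K_{0.9 s}) \leq 2 \lambda(K_s) + 160 C_R \, e^{-s^2/9600} \tau$.
\end{proposition}
\begin{proof}
Let $M = e^{s^2/9600}$. Choose a smooth function $\phi : \R \to [1,M]$ with $|\phi'| \leq M$, equal to $M$ on $[-s/20, s/20]$ and equal to $1$ outside $(-s/10, s/10)$. Define
$$
N(x) = R \diag(\phi(S_x), I), \qquad \Omega = \{(x,y) : x \in K_s, \ -N(x) \prec \tilde S_y \prec N(x)\}.
$$
The second condition in $\Omega$ says that $\|\phi(S_x)^{-1/2} S_y\| < R$.

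We first show that
\begin{equation}
\label{step1}
\lambda(K_{0.9s}) \leq \lambda(\Omega) + \lambda(K_s).
\end{equation}
Let $(x,y) \in \Omega$ with $y \in K_s$. Let $P$ be the spectral projection of $S_x$ for the eigenvalues of modulus at least $s/10$, and let $P' = I - P$. Since $P \phi(S_x)^{-1/2} = P$, we have $\|P S_y\| < R$. Write
$$
S_x + S_y = \bigl[ P S_x P + P'(S_x + S_y) P' \bigr] + P S_y + P' S_y P.
$$
The bracket is block diagonal, with blocks of norm at most $s$ and $1.1 s$. So $\|S_x + S_y\| \leq 1.1 s + 2R < 1.2 s$, and $(x+y)/\sqrt{2} \in K_{0.9 s}$. If $X, Y$ are independent copies of the Ornstein--Uhlenbeck process, then $(X+Y)/\sqrt{2}$ is another copy. Hence (\ref{survival}) gives $\lambda(K_{0.9s}) \leq \lambda(\Omega \cap (\R^n \times K_s))$, and Proposition~\ref{prop-rate}(2) gives (\ref{step1}).

Next we bound $\lambda(\Omega)$. Let $\psi$ be the function given by Proposition~\ref{prop-rate}(3) for $K_s$, and set
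$$
f(x,y) = \psi(x) h(x,y), \qquad h(x,y) = h_{N(x)}(y).
$$
The function $h$ is bounded and Lipschitz, and it vanishes unless $-N(x) \prec \tilde S_y \prec N(x)$. Approximating $\psi$ from $C_c^\infty(K_s)$, replacing $h$ by $(h - \epsilon)_+$, and cutting off large $y$ shows that $f \in H_0^1(\Omega)$. For each $x$ we have $\int h^2 \, d\mu(y) = 1$, and hence $\int h \, \partial_{x_i} h \, d\mu(y) = 0$. So $\int f^2 \, d\mu = 1$, the cross terms in $\mathcal E(f)$ vanish, and
\begin{equation}
\label{step2}
\lambda(\Omega) \leq \mathcal E(f) = \lambda(K_s) + \sum_i w_i \, \bE_x \int \bigl[ (\partial_{x_i} h)^2 + (\partial_{y_i} h)^2 \bigr] d\mu(y),
\end{equation}
where $x$ has the law $\psi^2 \, d\mu$.

Let $Q$ be the spectral projection of $S_x$ for the eigenvalues of modulus greater than $s/20$. By Lemma~\ref{lem-tail},
$$
\bE_x[Q] \preceq 2 e^{-s^2/3200} I = 2 M^{-3} I.
$$
We bound the two quantities from Lemma~\ref{lem-barrier} in terms of $Q$. First, $\phi(S_x)^{-1} \preceq I/M + Q$, so
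$$
\|N^{-1/2} \tilde A_i N^{-1/2}\|_F^2 = 2 R^{-2} \tr \bigl( A_i^2 \phi(S_x)^{-1} \bigr) \leq \frac{2}{M} \tr A_i^2 + 2 \tr(A_i^2 Q).
$$
Second, work in an eigenbasis of $S_x$, with eigenvalues $\sigma_j$. The $(j,k)$ entry of $\partial_{x_i} \phi(S_x)$ is $(A_i)_{jk}$ times the divided difference of $\phi$ at $\sigma_j, \sigma_k$. This divided difference has modulus at most $M$, and it is zero if both eigenvalues lie in $[-s/20, s/20]$. Since $\phi \geq 1$, we get
$$
\|N^{-1/2} (\partial_{x_i} N) N^{-1/2}\|_F^2 \leq \|\partial_{x_i} \phi(S_x)\|_F^2 \leq 2 M^2 \tr(A_i^2 Q).
$$
By Lemma~\ref{lem-barrier}, the sum in (\ref{step2}) is therefore at most
$$
16 C_R \Bigl( \frac{2}{M} + \frac{2(2 + 2M^2)}{M^3} \Bigr) \tau \leq \frac{160 C_R \tau}{M}.
$$
Together with (\ref{step1}), this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rate}]
Let $t = C_0 \sqrt{L} \geq 40R$ and $s_j = (10/9)^j t$. Applying Proposition~\ref{prop-rec} repeatedly, we get for every $J$
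$$
\lambda(K_t) \leq 2^J \lambda(K_{s_J}) + 160 C_R \tau \sum_{j=1}^{J} 2^{j-1} e^{-s_j^2/9600}.
$$
The set $K_s$ contains the open Euclidean ball of radius $s$. So the test function $\min(1, (s - |x|)_+)$ shows that $\lambda(K_s) \leq e^{-s^2/4}$ once $s$ is large in terms of $n$ and $w$. Hence the first term tends to zero as $J \to \infty$. Since $s_j^2 \geq (1 + j/5) t^2$, the second term is at most $e^{-L} \tau$ if $C_0$ is a large enough constant.
\end{proof}

\section{The local lemma}
\label{sec-lll}

\subsection{The case of uniform signs}

For a probability density $\rho$ with respect to Lebesgue measure, write $J_i(\rho) = \int_{\rho > 0} (\partial_i \rho)^2/\rho$ for its Fisher information in direction $i$. Fisher information was used in discrepancy by Smirnov \& Vershynin \cite{SV}. The following criterion is due to Guo, Fang \& Lu \cite{GFL}, in the form given by \cite[Proposition 3.2]{AS2} for the standard basis vectors.

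\begin{theorem}[\cite{GFL, AS2}]
\label{thm-GFL}
Let $K \subseteq \R^n$ be open, symmetric and convex. If some probability density $\rho \in W^{1,1}(\R^n)$ vanishes outside $K$ and has $J_i(\rho) < 1/9$ for all $i$, then $K$ contains a point of $\{-1,1\}^n$.
\end{theorem}

Since the weights in Theorem~\ref{thm-rate} are arbitrary, we can control all the $J_i$ at once.

\begin{proposition}
\label{prop-density}
Consider finitely many families $(A_{k1}, \dots, A_{kn})$ of symmetric matrices, and numbers $v_k > 0$ and $L_k \geq 1$, such that
$$
\forall k \quad \Bigl\| \sum_i A_{ki}^2 \Bigr\| \leq v_k, \qquad\qquad \forall i \quad \sum_k e^{-L_k} \frac{\tr A_{ki}^2}{v_k} \leq 1.
$$
Let $K = \{x : \|\sum_i x_i A_{ki}\| < C_0 \sqrt{v_k L_k} \text{ for all } k\}$. Then there is a probability density $\rho \in C_c^\infty(K)$ with $J_i(\rho) < 10$ for all $i$. Moreover, $10K$ contains a point of $\{-1,1\}^n$.
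\end{proposition}
\begin{proof}
For any positive weights, Theorem~\ref{thm-rate} and Proposition~\ref{prop-rate}(1) give
\begin{equation}
\label{allw}
\lambda(K) \leq \sum_k e^{-L_k} \sum_i w_i \frac{\tr A_{ki}^2}{v_k} \leq \sum_i w_i.
\end{equation}
Let $\mathcal D$ be the set of vectors $(\int (\partial_i f)^2 d\mu)_{i \leq n}$, where $f \in C_c^\infty(K)$ and $\int f^2 d\mu = 1$. We claim that some convex combination of points of $\mathcal D$ has all its coordinates below $2$. If not, a separating hyperplane gives a probability vector $w$ with $w \bullet z \geq 2$ for all $z \in \mathcal D$. Adding $1/(2n)$ to each $w_i$ then contradicts (\ref{allw}).

Let $\rho_f$ be the Lebesgue density of $f^2 d\mu$. Gaussian integration by parts gives
$$
J_i(\rho_f) \leq \int (2 \partial_i f - x_i f)^2 d\mu = 4 \int (\partial_i f)^2 d\mu + 2 - \int x_i^2 f^2 d\mu \leq 4 \int (\partial_i f)^2 d\mu + 2.
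$$
Let $\rho$ be the mixture of the densities $\rho_f$ given by the convex combination above. As $J_i$ is convex, $J_i(\rho) < 10$. Dilating by $10$ divides $J_i$ by $100$, so Theorem~\ref{thm-GFL} applies to $10K$.
\end{proof}

The upper bound in Theorem~\ref{thm-sign} is the case of one family with $L = \ln(e + q/v)$.

\subsection{Extension to arbitrary marginals}

We use repeated halving, in the manner of \cite{LSV}. The squares of the matrices are balanced along with the matrices themselves, so that the variance stays under control.

\begin{proof}[Proof of Theorem~\ref{thm-lll}]
Suppose first that all probabilities are dyadic rationals. Then each $\omega_i$ is uniform on a list of $N$ outcomes, with repetitions, where $N$ is a power of two. Let $C_1 = 10 C_0$ and $V_k = 2 v_k + 100 C_1^2 L_k$. We halve the lists until $N = 1$, maintaining $\|\sum_i \bE[X_{ki}^2]\| \leq V_k$ for the current lists.

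In each step, split every list into pairs. To a pair from list $i$, on which $X_{ki}$ takes the values $X$ and $X'$, assign the matrix
$$
B_k = \tfrac{1}{N} \diag \bigl( X - X', \ X^2 - X'^2 \bigr).
$$
We have $(X - X')^2 \preceq 2X^2 + 2X'^2$ and $(X^2 - X'^2)^2 \preceq 2X^4 + 2X'^4 \preceq 2X^2 + 2X'^2$. So the sum of $B_k^2$ over all pairs has norm at most $2V_k/N$, and $\tr B_k^2 \leq 4(\tr X^2 + \tr X'^2)/N^2$. Since $N \geq 2$, the hypotheses of Proposition~\ref{prop-density} hold with $4V_k/N$ in place of $v_k$. We obtain a sign for each pair such that
$$
\forall k \qquad \Bigl\| \sum_{\text{pairs}} \pm B_k \Bigr\| \leq 2 C_1 \sqrt{V_k L_k / N}.
$$
Flip all the signs with probability $1/2$, and keep the member of each pair indicated by its sign. The two blocks of the signed sum are exactly the changes in $\sum_i \bE[X_{ki}]$ and $\sum_i \bE[X_{ki}^2]$.

Summing over $N = 2, 4, 8, \dots$, each of these two matrices changes by at most $5 C_1 \sqrt{V_k L_k} \leq V_k/2$ in total. As $v_k \leq V_k/2$, the invariant holds throughout. The final error is $O(\sqrt{v_k L_k} + L_k)$. Every entry of a list survives each step with probability $1/2$, so the marginals are correct.

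In general, approximate the marginals by dyadic ones with the same supports, and replace $v_k$ by $2v_k$. A limit point of the resulting joint distributions has the required properties.
\end{proof}

\section{Bounds in terms of $a$ and $\Delta$}
\label{sec-cip}

\subsection{Two-sided rounding with multiple objective functions}

\begin{proof}[Proof of Theorem~\ref{thm-multi}]
Let $A'_i = a B^{-1/2} A_i B^{-1/2}$. As $B \succeq aI$, we have $0 \preceq A'_i \preceq I$ and $\tr (A'_i)^2 \leq \Delta$. Also $\sum_i \hat x_i A'_i = aI$. Let $\beta = 1 + C(\sqrt{\Gamma} + \Gamma)$, and set $x_i = \lfloor \beta \hat x_i \rfloor + \omega_i$, where $\omega_i$ is Bernoulli with mean $\beta \hat x_i - \lfloor \beta \hat x_i \rfloor$. Apply Theorem~\ref{thm-lll} with
\begin{align*}
X_{0i} &= \omega_i A'_i, & v_0 &= 2 \beta a, & L_0 &= \ln(e + \Delta/a), \\
X_{\ell i} &= \omega_i c_{\ell i}, & v_\ell &= 1 + \beta \, c_\ell \bullet \hat x, & L_\ell &= \ln(3m) \qquad (\ell = 1, \dots, m).
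\end{align*}
The sum in its last hypothesis is at most $1/2 + 1/3$. The bounds on the objective functions follow at once. We also get
$$
\Bigl\| \sum_i x_i A'_i - \beta a I \Bigr\| \leq a \cdot O \bigl( \sqrt{\Gamma} + \sqrt{(\beta - 1) \Gamma} + \Gamma \bigr).
$$
Both $\sqrt{\Gamma}$ and $\Gamma$ are at most $(\beta - 1)/C$, so this is at most $(\beta - 1) a$ for a large constant $C$. Multiplying on both sides by $(B/a)^{1/2}$ gives the claim.
\end{proof}

\subsection{The rounding algorithm}

Theorem~\ref{thm-GFL} does not come with an efficient algorithm. For covering, however, partial progress is enough, because errors can be paid for by raising the variables a little. We make this progress by optimizing a random linear function, as in Eldan \& Singh \cite{ES}.

\begin{lemma}
\label{lem-step}
There is an absolute constant $\kappa \in (0,1)$ with the following property. Let $b \in \R_{\geq 0}^n$ and $L \geq 1$, and let $B_i$ be symmetric matrices with $\|\sum_i B_i^2\| \leq 1/L$ and $\tr B_i^2 \leq e^L$. In polynomial time we can sample a point $z$ of
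$$
K = \Bigl\{ z \in [-1,1]^n : \Bigl\| \sum_i z_i B_i \Bigr\| \leq 1 \Bigr\}
$$
such that $z$ and $-z$ have the same law, and $\bE \sum_i b_i z_i^2 \geq \kappa \sum_i b_i$.
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop-density} to the family $(B_i)$ with parameters $(1/L, 2L+1)$, together with the $n$ coordinate functions, viewed as $1 \times 1$ families with parameters $(1,1)$. The sum in its hypothesis is at most $L e^{-L-1} + e^{-1} < 1$. Shrinking the resulting density by the factor $2C_0$, we get a density $\rho$ on $K$ with $\int |\partial_i \rho| \leq \sqrt{J_i(\rho)} \leq V$, where $V = 7C_0$.

Let $Z \sim \rho$. Let $m_i$ be the conditional median of $Z_i$ given $Z_1, \dots, Z_{i-1}$, and let $\epsilon_i$ be the sign of $Z_i - m_i$. Then $\epsilon$ is uniform on $\{-1,1\}^n$. On each line in direction $i$, the maximum of $\rho$ is at most half its total variation. So $\Pr(|Z_i - m_i| \leq 1/(2V)) \leq 1/2$, and $\bE[\epsilon_i Z_i] = \bE|Z_i - m_i| \geq 1/(4V)$. It follows that
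$$
\bE_\epsilon \max_{z \in K} \sum_i b_i \epsilon_i z_i \geq \frac{1}{4V} \sum_i b_i.
$$

The algorithm does not need $\rho$. It draws $\epsilon$ uniformly, finds $z \in K$ attaining half of this maximum, and multiplies $z$ by a random sign. The maximization is a semidefinite program over a region that lies between the unit ball and the cube, so this takes polynomial time. We have $\bE \sum_i b_i |z_i| \geq \sum_i b_i/(8V)$, and Cauchy--Schwarz gives the claim with $\kappa = 1/(8V)^2$.
\end{proof}

\begin{proposition}
\label{prop-add}
Let $A_i$ and $c$ come from a SCIP, and let $\xi \in [0,1]^n$ and $u \geq 1$. In polynomial time we can sample $\xi^* \in \{0,1\}^n$ with
$$
\sum_i (\xi_i^* - \xi_i) A_i \succeq -uI, \qquad \bE[c \bullet \xi^*] \leq c \bullet \xi + O \Bigl( \frac{\ln(e + \Delta/u^2)}{u} \Bigr) \sum_i c_i.
$$
\end{proposition}
\begin{proof}
If $u \geq n$, take $\xi^* = 0$. Otherwise let $\delta = \kappa/200$, and choose $J = O(\log n)$ with $(1 - 3\delta)^J \sqrt{2n} \leq 1/n$. For $j = 0, \dots, J-1$, set
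$$
u_j = \tfrac12 \delta (1-\delta)^j u, \qquad L_j = \ln(e + \Delta/u_j^2), \qquad \theta_j = L_j/u_j,
$$
and perform the following phase. Here $r_i = \xi_i(1 - \xi_i)/2$ always refers to the current vector $\xi$.
\begin{enumerate}
\item Set $\xi_i = 1$ for every $i$ with $\theta_j r_i > \delta$.
\item Let $D = u_j I + \theta_j \sum_i r_i^2 A_i$. Draw $z$ from Lemma~\ref{lem-step}, with $B_i = r_i D^{-1/2} A_i D^{-1/2}$ and $b_i = c_i \sqrt{\xi_i(1 - \xi_i)}$.
\item Replace each $\xi_i$ by $\xi_i + r_i z_i + \theta_j r_i^2$.
\end{enumerate}
After the last phase, round $\xi_i$ down if $\xi_i \leq u/(2n)$, and up otherwise.

Lemma~\ref{lem-step} applies with $L = L_j$, because $\tr B_i^2 \leq \Delta/u_j^2$ and
$$
\sum_i B_i^2 \preceq \frac{1}{u_j} D^{-1/2} \Bigl( \sum_i r_i^2 A_i \Bigr) D^{-1/2} \preceq \frac{I}{u_j \theta_j}.
$$
Step 3 moves $\xi_i$ by at most $2r_i$, so $\xi$ stays in the cube. Since $\sum_i r_i z_i A_i \succeq -D$, phase $j$ lowers $\sum_i \xi_i A_i$ by at most $u_j I$. The phases together lose at most $(u/2) I$, and so does the final rounding. This proves the first claim.

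For the cost, let $g(\xi) = \sqrt{\xi(1-\xi)}$, and let $\Phi_j = \sum_i c_i g(\xi_i)$ after $j$ phases. For $|t| \leq 1$, the numbers $p = 1 + t(1-\xi)$ and $p' = 1 - t\xi$ have difference $t$ and sum at most $3$. So
$$
g \bigl( \xi + t \xi(1-\xi) \bigr) = g(\xi) \sqrt{pp'} = g(\xi) \frac{p + p' - (\sqrt{p} - \sqrt{p'})^2}{2} \leq g(\xi) \Bigl( 1 + \frac{t(1 - 2\xi)}{2} - \frac{t^2}{12} \Bigr).
$$
Step 3 has $t = (z_i + \theta_j r_i)/2$, for which $0 \leq \bE[t] \leq \delta/2$ and $\bE[t^2] \geq \bE[z_i^2]/4$. Step 1 can only lower the potential. Hence
$$
\bE[\Phi_{j+1}] \leq (1 + \delta/4 - \kappa/48) \, \bE[\Phi_j] \leq (1 - 3\delta) \, \bE[\Phi_j].
$$

In phase $j$, a variable rises either by at most $1 \leq \theta_j r_i/\delta$ in step 1, or by $\theta_j r_i^2$ in expectation in step 3. So the expected cost rises by at most $\theta_j \bE[\Phi_j]/\delta$. We have
$$
\theta_j \leq O \bigl( (j+1)(1-\delta)^{-j} \bigr) \cdot \frac{\ln(e + \Delta/u^2)}{u},
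$$
so these increases sum to the claimed bound. The final rounding costs at most $\sqrt{2n} \, \Phi_J$, whose expectation is at most $\sum_i c_i/n \leq \sum_i c_i/u$.

Exact values are not needed for the running time. The parameters and the weights $b_i$ may be replaced by rational approximations, which affects only the constants. The constraint in step 2 is $-D \preceq \sum_i r_i z_i A_i \preceq D$, which involves no square roots, and $O(\log n)$ bits suffice for each $z_i$. With $O(\log n)$ phases, all numbers have polynomial length.
\end{proof}

The error here is proportional to $\sum_i c_i$. To make it proportional to the fractional cost, we round one binary digit at a time.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm-alg}]
Let $L = \ln(e + \Delta/a)$ and $u = 4(\sqrt{aL} + L)$. Start from $y = (1 + 2u/a) \hat x$, which has $\sum_i y_i A_i \succeq (a + 2u) I$. Round every $y_i$ down to a multiple of $2^{-k}$, where $k = \lceil \log_2 n \rceil$. This loses at most $I \preceq uI$.

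For $s = 2^{-k+1}, \dots, 1/2, 1$ in turn, let $T$ be the set of indices for which $y_i$ is an odd multiple of $s/2$. Apply Proposition~\ref{prop-add} to these indices, with $\xi_i = 1/2$ and with the parameter $u_s = u/(4\sqrt{s}) \geq \sqrt{a}$. For $i \in T$, replace $y_i$ by $y_i + s(\xi_i^* - 1/2)$, which is a non-negative multiple of $s$. Let $x$ be the final vector.

These steps lose at most $\sum_s s u_s I \preceq uI$ in total, so $x$ is feasible. Since $s \sum_{i \in T} c_i \leq 2 \, c \bullet y$, step $s$ multiplies the expected cost by at most $1 + O(L \sqrt{s}/u)$. As $L/u \leq 1/4$, the product of these factors is $1 + O(L/u)$. Finally,
\[
(1 + 2u/a)(1 + O(L/u)) = 1 + O(\sqrt{\Gamma} + \Gamma). \qedhere
\]
\end{proof}

\section{Lower bounds}
\label{sec-lb}

\subsection{Discrepancy}

Two standard examples complete the proof of Theorem~\ref{thm-sign}. First take $n \geq 2v/q$ and $A_i = \sqrt{v/n} \, (e_0 e_i^\top + e_i e_0^\top)$. These matrices satisfy (\ref{vq}), and every signed sum has norm $\sqrt{v}$. Next, if $q \geq 2v$, take $n = \lfloor \log_2(q/v) \rfloor$. Let $A_i$ be diagonal, with one entry $\sqrt{v/n} \, \epsilon_i$ for each $\epsilon \in \{-1,1\}^n$. Again (\ref{vq}) holds, and every signed sum has norm $\sqrt{vn}$.

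\subsection{Integrality gaps}

All instances in this section have unit costs. The first is an Alon--Boppana argument. Gaps of this kind are due to Nikolov, Singh \& Tantipongpipat \cite{NST}, using \cite{ST}; we include a direct proof.

\begin{proposition}
\label{lb1}
For every $a \geq 1$ there is a SCIP with $\tr A_i = 1$ and integrality gap at least $1 + 1/(11\sqrt{a})$.
\end{proposition}
\begin{proof}
Work in the space of vectors in $\R^d$ with sum zero, where $d$ is large. For each pair $\{i,j\}$, take the column $\frac12 (e_i - e_j)(e_i - e_j)^\top$. These sum to $(d/2) I$, so the fractional cost is at most $a(d-1)$.

An integral solution is a multigraph, with multiplicities $x_{ij}$ and degrees $D_i$. Put $b_i = D_i - 2a$ and $b = \sum_i b_i$. Feasibility says that every $z \in \R^d$ satisfies
$$
\sum_j b_j z_j^2 - 2 \sum_{j < k} x_{jk} z_j z_k + \frac{2a}{d} \Bigl( \sum_j z_j \Bigr)^2 \geq 0.
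$$
Taking $z = e_i$ gives $b_i \geq -2a/d$, so $D_i \geq a$.

Now, for each $i$, take $z_i = 1$ and $z_j = \sqrt{x_{ij}/D_j}$ for $j \neq i$, and add up the $d$ inequalities. The first terms sum to $2b$. In the second term, keep only the edges at $i$ and use $x_{ij}^{3/2} \geq x_{ij}$. These terms then sum to at most $-2 \sum_j \sqrt{D_j} \leq -2d\sqrt{a}$.

By Cauchy--Schwarz, the third term is at most $4a/d + 4 \min(d, D_i) D_i/d$. This is at most $(4a + 64a^2)/d$ if $D_i \leq 4a$, and at most $4a/d + 8 b_i$ otherwise. So the third terms sum to at most $4a + 64a^2 + 8(b + 2a)$.

Altogether $10 b \geq 2d\sqrt{a} - 84a^2$. The integral cost is $ad + b/2$, and the claim follows for large $d$.
\end{proof}

The second instance is a random set system, similar to that of Klein \& Young \cite{KY}.

\begin{proposition}
\label{lb2}
For every $a \geq 1$ and every integer $k \in [1,a]$, there is a CIP with at most $10^6 \cdot 11^k a$ constraints and integrality gap at least $1 + \sqrt{k/a}/10$.
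\end{proposition}
\begin{proof}
Let $n = \lceil 10^4 a \rceil$ and $s = \lfloor 2a + \sqrt{ka}/3 \rfloor$. Fix $x \in \Z_{\geq 0}^n$ with sum $s$, and write $x(G) = \sum_{i \in G} x_i$. Put each coordinate with $x_i \geq s/k$ in a group of its own. Collect the others greedily into groups with sum in $[s/k, 2s/k)$, leaving at most one lighter group. There are at most $k+1$ groups. Each has $\sum_{i \in G} x_i^2 \geq x(G)^2 k/(2s)$: for the heavy singletons because $k \leq 2s$, and for the other groups because $x_i^2 \geq x_i$.

Let $\epsilon$ be a vector of random signs, and let $T = \{i : \epsilon_i = -1\}$. By the Paley--Zygmund inequality, each group has $\sum_{i \in G} \epsilon_i x_i \geq \frac12 x(G) \sqrt{k/(2s)}$ with probability at least $3/32 > 1/11$. When all groups do, we have $x(T) \leq (s - \sqrt{ks/8})/2 < a$. Call $T$ \emph{large} if $|T| \geq n/2 - 2\sqrt{kn}$. By Hoeffding's inequality, this fails with probability at most $e^{-8k}$. So, with probability at least $\frac12 11^{-k-1}$, the set $T$ is large and $x(T) < a$.

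Draw $2 \cdot 11^{k+1}(n+s) \leq 10^6 \cdot 11^k a$ independent sets $T$, and impose the constraint $x(T) \geq a$ for the large ones. Each $x$ with sum $s$ is feasible with probability at most $e^{-(n+s)}$, and there are at most $2^{n+s}$ such vectors. So some outcome has integral cost at least $s + 1 \geq 2a(1 + \sqrt{k/a}/6)$. A constant vector gives fractional cost at most $2a/(1 - \sqrt{k/a}/25)$. Taking the ratio proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm-alg}]
Let $L = \ln(e + \Delta/a)$. If $L \leq 100$, use Proposition~\ref{lb1}. If $100 < L \leq 100a$, use Proposition~\ref{lb2} with $k = \lfloor L/100 \rfloor$; the number of constraints is then at most $\Delta$.

If $L > 100a$, let $k = \lfloor \log_4 \Delta \rfloor$. Take $2k$ variables, with the constraint $x(T) \geq a$ for every set $T$ of size $k$. There are at most $\Delta$ constraints, and the fractional cost is at most $2a$. An integral solution needs at least $k+1$ non-zero variables. So the gap is at least $(\ln \Delta)/(3a) \geq 1 + \Gamma/5$.

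In each of the three cases, the gap is $1 + \Omega(\sqrt{\Gamma} + \Gamma)$.
\end{proof}

\appendix

\section{Comparison with other methods}

For $1 \times 1$ matrices, Theorem~\ref{thm-lll} concerns linear constraints with bounded column norms. This is the setting of Harvey \cite{Harvey} and of the partial resampling theorem of Harris \& Srinivasan \cite{HS}. Their bounds pay at least the logarithm of the column sum. Ours pays the logarithm of the column sum \emph{divided by the variance}, the same saving that Spencer's theorem makes over a union bound. Partial resampling has advantages which we do not recover. It is fast, its constants are small, and for covering it yields negatively correlated variables \cite{CHS}.

The walks of \cite{Kat, Walk} appear to use the rank only to compare Schatten norms, so they may well extend from ranks to traces. What Theorem~\ref{thm-sign} adds to them is the division by the variance and the removal of the positivity assumption. Unlike those results, it gives no efficient way to find the signs, and we leave this as an open problem.

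\end{document}
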